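\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{example}[Thm]{Example}
\newtheorem{ReK}[Thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\DR}{\widehat{\mathbb R}}
\newcommand{\DQ}{\widehat{\mathbb Q}}
\newcommand{\Sq}{\mathbb S}
\newcommand{\OO}{\mathcal O}
\newcommand{\st}{{\sf st}}
\newcommand{\inn}{{\sf in}}
\newcommand{\sco}{\operatorname{sco}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The exact range in the von Neumann type trace inequality for dual and multidual quaternion matrices}
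\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The von Neumann type trace inequality bounds the real inner product of two dual quaternion matrices in terms of their singular values. In general, not every dual number within this bound is attained. In this paper, we first determine the real parts of the diagonals of all dual quaternion matrices with given singular values. They are the convex combinations of the signed permutations of the singular values in which every weight is a square. We then find the exact set of values in the trace inequality, and the exact set of Frobenius distances between matrices with given singular values. In particular, the Hoffman-Wielandt type inequality holds with no assumption on the difference of the two matrices. Hermitian variants are also given. The three descriptions remain valid when $\epsilon^2=0$ is replaced by $\epsilon^{N+1}=0$ for any $N$, and for convergent power series in $\epsilon$.
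\end{abstract}

\section{Introduction}\label{Introd}

Dual quaternions go back to Clifford \cite{Cl73} and are a standard tool for describing rigid motions. Matrices over them arise in multi-agent formation control \cite{QWL22}. Their spectral theory rests on the total order of dual numbers due to Qi, Ling and Yan \cite{QLY21}, and on the eigenvalue and singular value decompositions of Qi and Luo \cite{QL21}. A minimax principle and a Fan-Hoffman inequality were obtained in \cite{LQY22}, and unitarily invariant norms are the subject of \cite{CH}. When higher derivatives of a motion are needed, the relation $\epsilon^2=0$ is replaced by $\epsilon^{N+1}=0$. This gives the multidual numbers, see, e.g., \cite{Co26}.

Ling, He, Qi and Feng \cite[Theorem 4.4]{LHQF} extended the trace inequality of von Neumann \cite{VN37} to dual quaternion matrices:
\begin{equation}\label{VN}
\tr(A^*B+B^*A)\le 2\sum_i\sigma_i(A)\sigma_i(B).
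\end{equation}
They deduced the Hoffman-Wielandt type inequality $\|\sigma(A)-\sigma(B)\|_2\le\|A-B\|_F$ when $A-B$ is appreciable, and left open the case where $A$ and $B$ have the same nonzero standard part \cite[Theorem 5.1 and Remark 5.3]{LHQF}. For complex matrices, the trace inequality says everything that the singular values can say: by connectedness, every value between the bound and its negative occurs. This fails for dual quaternion matrices. If $\sigma(A)=(2,1)^\top$ and $\sigma(B)=(1+\epsilon,1)^\top$, then the bound in \eqref{VN} is $6+4\epsilon$, yet the left-hand side never equals $6$.

We replace \eqref{VN} by a complete description. Our main result, Theorem \ref{Diag}, concerns the vector of real parts of the diagonal entries of $B$, of which the left-hand side of \eqref{VN} is a linear function when $A$ is real and diagonal. For given singular values, the vectors that occur are exactly the convex combinations of the signed permutations of $\sigma(B)$ \emph{whose weights are squares}. From this, we obtain necessary and sufficient conditions for a number to be a value of $\tr(A^*B+B^*A)$ (Theorem \ref{Trace}) or of $\|A-B\|_F$ (Theorem \ref{Dist}). The latter theorem answers the question in \cite{LHQF}. Each result has a Hermitian variant, and holds for every order $N$ and for convergent power series. Higher orders are useful even for $N=1$, since the square of an infinitesimal distance vanishes at first order. The main theorem is stronger than its scalar consequences: a vector can satisfy all of them without being a diagonal (Example \ref{Ex}).

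Without the infinitesimal unit, diagonals are described by the theorems of Schur and Horn \cite{Ho54}, Thompson \cite{Th77} and Kostant \cite{Ko73}. The closest results with a parameter that we know of concern real or complex Hermitian matrices. Chen and Li \cite{CL24} showed that, subject to majorization, a perturbation of the eigenvalues of size $t$ can be realized, with the diagonal fixed, by a perturbation of the matrix of size $O(t^{1/2})$. Tam \cite{Ta26} lifted continuous semialgebraic paths of diagonals to an orbit with fixed spectrum. Such lifts may involve fractional powers of the parameter, which do not exist among the dual numbers. Theorem \ref{Diag} decides when they can be avoided for quaternion matrices. Its proof uses the classical method of averaging a vector with its reflections \cite{HLP,Ko73,EP77}. The new part is Proposition \ref{Steps}, which carries this out with square weights.

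The rest of the paper has five sections. Section \ref{Prelim} collects the background. Section \ref{SecDiag} describes the diagonals. Sections \ref{SecVN} and \ref{SecHW} give the exact forms of the von Neumann and Hoffman-Wielandt type inequalities, and Section \ref{Conclusion} concludes.

\section{Preliminaries}\label{Prelim}

\subsection{Dual and multidual numbers}

For a positive integer $N$, let $\DR_N=\R[\epsilon]/(\epsilon^{N+1})$. Thus $\DR_1$ is the ring of dual numbers $x=x_\st+x_\inn\epsilon$. Let $\DR_\infty$ be the ring of real power series in $\epsilon$ with positive radius of convergence. Unless stated otherwise, $N\in\{1,2,\ldots,\infty\}$ is arbitrary.

The constant term of $x\in\DR_N$ is its standard part $x_\st$, and $x$ is \emph{appreciable} if $x_\st\ne0$. We write $x>0$ if the first nonzero coefficient of $x$ is positive, and put $|x|=\max\{x,-x\}$. This total order is compatible with sums and products, and for $N=1$ it is the order of \cite{QLY21}. The ring $\DR_\infty$ is an integral domain, in which $x\ge0$ means that $x(t)\ge0$ for all small real $t>0$.

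The substitution $\epsilon\mapsto-\epsilon$ is a ring automorphism, denoted by $x\mapsto x^\flat$. It does not preserve the order. An element with positive standard part is invertible and has a positive square root. Hence, the set of squares in $\DR_N$ is
\begin{equation}\label{Squares}
\Sq=\{0\}\cup\{\epsilon^{2k}y: k\ge0,\ y_\st>0\}=\{x: x\ge0,\ x^\flat\ge0\}.
\end{equation}
It is closed under sums, products and division by elements with positive standard part.

Truncation is a ring homomorphism $\DR_\infty\to\DR_N$ that preserves $\le$ and commutes with $\flat$ and $|\cdot|$. A preimage of $x$ is called a \emph{lift} of $x$. A strict inequality in $\DR_N$ remains valid for arbitrary lifts. The \emph{polynomial lift}, of degree at most $N$, preserves all inequalities. For $N=\infty$, every element is its own lift. For $x,y\in\DR_N^m$, we write $\ip xy=\sum_ix_iy_i$.

\subsection{Dual quaternion matrices}

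Let $\DQ_N$ be the ring of quaternions with components in $\DR_N$, and put $|q|^2=\bar qq\in\Sq$. Standard parts, lifts and $\flat$ are extended componentwise to quaternions and matrices. A square matrix $U$ is unitary if $U^*U=UU^*=I$. Every unitary matrix has a unitary lift: apply the Gram-Schmidt process, which commutes with truncation, to its polynomial lift. We have
$$\re\tr(XY)=\re\tr(YX),\qquad \tr(A^*B+B^*A)=2\re\tr(A^*B).$$

For a nonzero matrix $X=\epsilon^kY$ with $Y_\st\neq O$, define
$$\|X\|_F=\epsilon^k\Big(\sum_{i,j}|y_{ij}|^2\Big)^{1/2},$$
and put $\|O\|_F=0$. This does not depend on the choice of $Y$, and for $N=1$ it is the norm used in \cite{LHQF}. For vectors, we write $\|\cdot\|_2$. The norm is unitarily invariant, commutes with truncation, and satisfies $\|X\|_F^2=\re\tr(X^*X)$ and $\|X^\flat\|_F=\big|\|X\|_F^\flat\big|$.

Passing to conjugate transposes if necessary, we assume throughout that $m\le n$. For $b\in\DR_N^m$, let $D(b)$ be the $m\times n$ matrix with diagonal $b$ and zeros elsewhere. For $N=1$, the following proposition is in \cite{QL21}. In general, it is a standard consequence of Rellich's theorem \cite[Chapter II, Section 6]{Ka}: a complex Hermitian matrix that is analytic in a real parameter has, locally, an analytic orthonormal basis of eigenvectors and analytic eigenvalues.

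\begin{Prop}\label{SVD}
Every $A\in\DQ_N^{m\times n}$ can be written as $UD(a)V^*$ with $U,V$ unitary and a unique $a=\sigma(A)\in\DR_N^m$ satisfying $a_1\ge\cdots\ge a_m\ge0$. Every Hermitian $A\in\DQ_N^{m\times m}$ can be written as $UD(a)U^*$ with $U$ unitary and a unique $a=\lambda(A)\in\DR_N^m$ satisfying $a_1\ge\cdots\ge a_m$.
\end{Prop}

\begin{proof}
First, let $N=\infty$. Regard quaternion $m$-space as $\mathbb C^{2m}$, with scalars acting on the right. A Hermitian $A$ is then an analytic complex Hermitian family, so it has a unit eigenvector with eigenvalue in $\DR_\infty$. Complete this vector to a unitary matrix by the Gram-Schmidt process, split off a $1\times1$ block, and use induction.

For a general $A=\epsilon^kY$ with $Y_\st\ne O$, the matrix $Y^*Y$ has a unit eigenvector $v$ with an eigenvalue $\mu^2$, where $\mu_\st>0$. The unit vector $u=Yv\mu^{-1}$ satisfies $Yv=u\mu$ and $Y^*u=v\mu$, and we split off a $1\times 1$ block again. Finally, sort the diagonal. Uniqueness follows by evaluation at small $t>0$.

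For finite $N$, truncate a decomposition of the polynomial lift of $A$. Given two decompositions of $A$, take unitary lifts of the unitary factors and polynomial lifts of the diagonals. The two resulting products differ by $O(t^{N+1})$ at small $t>0$. By Weyl's perturbation inequality, so do their singular values, or their eigenvalues. This proves uniqueness.
\end{proof}

In particular, $\sigma$ and $\lambda$ commute with truncation. We treat two cases together.
\begin{itemize}
\item[(G)] \emph{General matrices.} Here $\OO(b)=\{UD(b)V^*: U,V\text{ unitary}\}$, and $W$ is the group of signed permutations of $m$ coordinates.
\item[(H)] \emph{Hermitian matrices.} Here $m=n$, $\OO(b)=\{UD(b)U^*: U\text{ unitary}\}$, and $W$ is the group of permutations of $m$ coordinates.
\end{itemize}
In both cases, $D(gb)\in\OO(b)$ for all $g\in W$. A vector is \emph{ordered} if it is non-increasing and, in case (G), nonnegative. For ordered $b$, the set $\OO(b)$ consists of all matrices with singular values $b$, or of all Hermitian matrices with eigenvalues $b$. We denote by $b'$ the ordered vector in $Wb^\flat$. If $B\in\OO(b)$, then $B^\flat\in\OO(b')$.

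\subsection{Reflection groups}

For a unit vector $\alpha\in\R^m$, let $s_\alpha z=z-2\ip z\alpha\alpha$. A \emph{root system} is a finite set $\Phi$ of unit vectors with $s_\alpha\Phi=\Phi$ for all $\alpha\in\Phi$. It need not span $\R^m$. The reflections $s_\alpha$ generate a finite group $W(\Phi)$. In case (H), the group $W$ arises from the roots $(e_i-e_j)/\sqrt2$. In case (G), it arises from the roots $\pm e_i$ and $(\pm e_i\pm e_j)/\sqrt2$. Here $i\ne j$.

Given a positive system, a real vector is \emph{dominant} if its inner product with each positive root is nonnegative. We use the following facts from \cite[Sections 1.3--1.7 and 1.12]{Hu}.
\begin{itemize}
\item[(R1)] The simple roots are linearly independent, and each positive root is a nonnegative combination of them. Their reflections generate $W(\Phi)$. Each orbit contains a dominant vector.
\item[(R2)] If $s_{\alpha_1}\cdots s_{\alpha_l}$ is a reduced product of simple reflections, then $s_{\alpha_l}\cdots s_{\alpha_{k+1}}\alpha_k$ is a positive root for every $k$.
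\item[(R3)] An element of $W(\Phi)$ that fixes a subspace pointwise is a product of reflections in roots orthogonal to that subspace.
\end{itemize}

\section{Diagonals of dual quaternion matrices}\label{SecDiag}

For $B=(b_{ij})\in\DQ_N^{m\times n}$, put $\delta(B)=(\re b_{11},\ldots,\re b_{mm})^\top$. For Hermitian $B$, this is the diagonal itself.

\begin{Def}
The square-convex hull of a finite set $F\subset\DR_N^m$ is
$$\sco F=\Big\{\sum_{f\in F}w_ff:\ w_f\in\Sq,\ \sum_{f\in F}w_f=1\Big\}.$$
Given a root system $\Phi$, a step replaces $z\in\DR_N^m$ by
$$(1-w)z+ws_\alpha z=z-2w\ip z\alpha\alpha,\qquad\text{where }\alpha\in\Phi\text{ and }w,\,1-w\in\Sq .$$
\end{Def}

We shall prove that $\delta(\OO(b))=\sco(Wb)$. One inclusion rests on a version of Birkhoff's theorem. Let $P_\pi$ be the permutation matrix with ones in the positions $(i,\pi(i))$.

\begin{Lem}\label{Birk}
Let $S=(s_{ij})$ be an $m\times m$ matrix with entries in $\Sq$ whose row and column sums are $1$. Then $S=\sum_\pi w_\pi P_\pi$ with $w_\pi\in\Sq$ and $\sum_\pi w_\pi=1$.
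\end{Lem}

\begin{proof}
Put $\mu_\pi=\min_is_{i\pi(i)}\in\Sq$ and $\eta=1/m!$. The matrix $T=S-\eta\sum_\pi\mu_\pi P_\pi$ has nonnegative entries, and all its row and column sums are equal. The usual proof of Birkhoff's theorem applies to $T$. Indeed, if $T\neq O$, Hall's theorem gives a permutation along which all entries are positive. Subtracting the least of these entries along the permutation creates a new zero, and we repeat. Only addition and the total order are used.

Hence, $T=\sum_\pi\nu_\pi P_\pi$ with $\nu_\pi\ge0$, and necessarily $\nu_\pi\le\mu_\pi$. The weights $w_\pi=\nu_\pi+\eta\mu_\pi$ satisfy $\eta\mu_\pi\le w_\pi\le(1+\eta)\mu_\pi$. Thus $w_\pi=0$ if $\mu_\pi=0$. Otherwise, the first nonzero coefficient of $w_\pi$ is positive and has the same even index as that of $\mu_\pi$. By \eqref{Squares}, $w_\pi\in\Sq$.
\end{proof}

For the other inclusion, we show that steps can be performed on matrices, and that they reach every point of the hull.

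\begin{Lem}\label{Rot}
Let $N=\infty$. In cases {\rm(G)} and {\rm(H)}, the set $\delta(\OO(b))$ is closed under steps.
\end{Lem}

\begin{proof}
For each $h\in\DQ_\infty$, there is $q\in\DQ_\infty$ with
\begin{equation}\label{Phase}
|q|^2=1,\qquad\re q=0,\qquad\re(qh)=0.
\end{equation}
If $\im h=0$, take $q=\mathbf i$. Otherwise, write $\im h=\epsilon^ky$ with $y_\st\ne0$, and choose a constant imaginary quaternion $e$ that is not a real multiple of $y_\st$. The cross product $e\times y$ is appreciable and orthogonal to $y$, and we normalize it to obtain $q$.

Let $B\in\OO(b)$, $1-w=c_1^2$ and $w=c_2^2$. Suppose that $\alpha=(e_i-e_j)/\sqrt2$. Choose $q$ as in \eqref{Phase} for $h=\bar b_{ij}+b_{ji}$. Let $G$ be the $m\times m$ unitary matrix that agrees with the identity except for the block
$$\begin{bmatrix}c_1&c_2q\\-c_2\bar q&c_1\end{bmatrix}$$
in rows and columns $i,j$. Then $C=GB(G\oplus I_{n-m})^*$ lies in $\OO(b)$, and
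\begin{align*}
\delta(C)_i&=c_1^2\,\delta(B)_i+c_2^2\,\delta(B)_j+c_1c_2\re(qh),\\
\delta(C)_j&=c_2^2\,\delta(B)_i+c_1^2\,\delta(B)_j-c_1c_2\re(qh).
\end{align*}
The last terms vanish and the other diagonal entries are unchanged, so this is the required step.

In case (G), there are two more kinds of roots. For $\alpha=\pm(e_i+e_j)/\sqrt2$, change the sign of row $j$ before and after the operation above. For $\alpha=\pm e_i$, choose $q$ as in \eqref{Phase} for $h=b_{ii}$, and multiply row $i$ on the left by the unit quaternion $c_1^2-c_2^2+2c_1c_2q$. This multiplies $\re b_{ii}$ by $1-2w$.
\end{proof}

The next lemma concerns real vectors. It is a variant of the classical path lemma \cite{HLP,Ko73,EP77}, with strict inequalities that we shall need.

\begin{Lem}\label{Path}
Fix a positive system in a root system. Let $d\in\R^m$ be dominant, and let $x-d$ be a nonnegative combination of positive roots. Then $d$ is obtained from $x$ by finitely many replacements $z\mapsto z-\tau\alpha$, where $\alpha$ is a root and $0<\tau<2\ip z\alpha$.
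\end{Lem}

\begin{proof}
Write $x-d=\sum_{\alpha\in J}c_\alpha\alpha$, where $J$ is a set of simple roots and all $c_\alpha>0$. We use induction on $|J|$, the case $J=\emptyset$ being trivial. Let $K$ be the closed set of all points $d+\sum_{\alpha\in J}k_\alpha\alpha$ with $k_\alpha\ge0$.

Starting from $x$, replace the current point $z$ by $s_\alpha z$ as long as $\ip z\alpha>0$ for some $\alpha\in J$. This process stops, because it stays in a finite orbit and strictly decreases any linear functional that is positive on $J$. The final point $y$ satisfies $\ip y\alpha\le0$ for all $\alpha\in J$. If $y\in K$, then
$$\|y-d\|_2^2=\ip y{y-d}-\ip d{y-d}\le0,$$
so $y=d$. This is impossible, since
$$\|y\|_2^2=\|x\|_2^2=\|d\|_2^2+2\ip d{x-d}+\|x-d\|_2^2>\|d\|_2^2.$$
Hence, $y\notin K$.

Now replace each reflection in this sequence by $z\mapsto z-2\theta\ip z\alpha\alpha$, where $\theta<1$ is close to $1$. By continuity, the inner products $\ip z\alpha$ that are used remain positive, and the endpoint remains outside $K$. Follow the resulting polygonal path until one of the coefficients of $z-d$ first becomes zero, shortening the last replacement if necessary. The induction hypothesis applies to this point.
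\end{proof}

The following lemma separates the reflections that fix the standard part of a vector from those that move it. The argument on fixed spaces is the one used for Carter's lemma \cite[Lemma 2]{Ca72}.

\begin{Lem}\label{Coset}
Let $\Phi$ be a root system and $v\in\R^m$. Put
$$\Phi_0=\{\alpha\in\Phi:\ip v\alpha=0\},\qquad P=\{\alpha\in\Phi:\ip v\alpha>0\}.$$
Every $g\in W(\Phi)$ has a factorization $g=uh$, with $h\in W(\Phi_0)$, such that for each $y\in\DR_\infty^m$ with $y_\st=v$,
$$y-uy=\sum_{\alpha\in P}c_\alpha\alpha\quad\text{for some }c_\alpha\in\Sq.$$
\end{Lem}

\begin{proof}
Choose $u$ in the coset $gW(\Phi_0)$ so that its fixed space $\Fix(u)\subset\R^m$ has maximal dimension. Let $\Psi=\Phi\cap\Fix(u)^\perp$, which is a root system.

We claim that $\Psi\cap\Phi_0=\emptyset$. Suppose that $\alpha$ belongs to both sets. Since $\Fix(u)^\perp$ is the range of $I-u^{-1}$, we have $\alpha=z-u^{-1}z$ for some $z\notin\Fix(u)$. From $\|z-\alpha\|_2=\|z\|_2$, we obtain $2\ip z\alpha=1$. Hence, $s_\alpha z=u^{-1}z$, that is, $us_\alpha$ fixes $z$. It also fixes $\Fix(u)$ pointwise, and it lies in the same coset as $u$. This contradicts the choice of $u$.

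Consequently, $\Psi\cap P$ is a positive system in $\Psi$. By (R3), $u\in W(\Psi)$. Write $u=s_{\alpha_1}\cdots s_{\alpha_l}$ as a reduced product of simple reflections of this positive system. Put $u_k=s_{\alpha_k}\cdots s_{\alpha_l}$ and $u_{l+1}=I$. Then
$$y-uy=\sum_{k=1}^l(u_{k+1}y-s_{\alpha_k}u_{k+1}y)=\sum_{k=1}^l2\ip y{u_{k+1}^{-1}\alpha_k}\,\alpha_k .$$
Here $\alpha_k\in P$, and $u_{k+1}^{-1}\alpha_k\in P$ by (R2). Thus each coefficient has positive standard part, and so it is a square.
\end{proof}

\begin{Prop}\label{Steps}
Let $\Phi$ be a root system and $b\in\DR_\infty^m$. Every $d\in\sco(W(\Phi)b)$ is obtained from $b$ by finitely many steps.
\end{Prop}

\begin{proof}
We use induction on $|\Phi|$. If $b$ is orthogonal to all roots, then $d=b$. Otherwise, write $b=p+\epsilon^kc$, where $p$ is orthogonal to all roots and $c_\st$ is a nonzero vector in the span of $\Phi$. The map $z\mapsto p+\epsilon^kz$ commutes with $W(\Phi)$, with steps, and with combinations whose weights sum to $1$. We may therefore replace $b$ by $c$. Then $\Phi_0\ne\Phi$, in the notation of Lemma \ref{Coset} with $v=b_\st$.

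Choose a positive system for which $b_\st$ is dominant. It contains $P$. Reflections are steps, with $w=1$, and they preserve the hull. Hence, we may assume that $d_\st$ is dominant as well.

Write $d=\sum_gw_g\,gb$ with $w_g\in\Sq$ and $\sum_gw_g=1$. Factor each $g=u_gh_g$ by Lemma \ref{Coset}, and put
$$x=\sum_gw_g\,h_gb\in\sco(W(\Phi_0)b).$$
By the induction hypothesis, $x$ is obtained from $b$ by finitely many steps. Each $h_gb$ has standard part $b_\st$. Therefore, $x_\st=b_\st$, and Lemma \ref{Coset} gives
\begin{equation}\label{Cone}
x-d=\sum_gw_g(h_gb-u_gh_gb)=\sum_{\alpha\in P}c_\alpha\alpha,\qquad c_\alpha\in\Sq .
\end{equation}

It remains to pass from $x$ to $d$. We use the following observation:
\begin{equation}\label{Obs}
\text{if }\tau\in\Sq\text{ and }\tau_\st<2\ip{z_\st}\alpha,\text{ then }z\mapsto z-\tau\alpha\text{ is a step.}
\end{equation}
Indeed, $\ip z\alpha$ has positive standard part, so $w=\tau/(2\ip z\alpha)$ is a square, and $(1-w)_\st>0$.

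For a real $\eta\in(0,1)$ and $\alpha\in P$, put $\tau_\alpha=c_\alpha-(1-\eta)(c_\alpha)_\st$. Either $\tau_\alpha=c_\alpha$, or $\tau_\alpha$ has positive standard part. In both cases, $\tau_\alpha\in\Sq$ and $(\tau_\alpha)_\st=\eta(c_\alpha)_\st$. Subtract the vectors $\tau_\alpha\alpha$ from $x$, one after another. For small $\eta$, the standard parts of all intermediate points are close to $b_\st$, and $\ip{b_\st}\alpha>0$ for $\alpha\in P$. So every subtraction is a step by \eqref{Obs}. By \eqref{Cone}, we arrive at a point $y$ for which
$$y-d=(1-\eta)\sum_{\alpha\in P}(c_\alpha)_\st\,\alpha$$
is a \emph{real} vector and a nonnegative combination of positive roots.

Lemma \ref{Path} leads from $y_\st$ to $d_\st$ by subtracting real multiples of roots. Subtract the same multiples from $y$. These are steps by \eqref{Obs}, and they end at $d$, because $y-d=y_\st-d_\st$.
\end{proof}

We can now prove the main theorem.

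\begin{Thm}\label{Diag}
Let $N\in\{1,2,\ldots,\infty\}$ and $b\in\DR_N^m$. In both cases {\rm(G)} and {\rm(H)},
$$\{\delta(B):B\in\OO(b)\}=\sco(Wb).$$
\end{Thm}

\begin{proof}
Let $\tilde b$ be a lift of $b$. Since unitary matrices have unitary lifts, $\OO(b)$ is the truncation of $\OO(\tilde b)$. Also, $\sco(Wb)$ is the truncation of $\sco(W\tilde b)$: lift the weights to squares and divide them by their sum, which truncates to $1$. Hence, we may assume that $N=\infty$.

The set $\delta(\OO(b))$ contains $b=\delta(D(b))$. By Lemma \ref{Rot} and Proposition \ref{Steps}, it contains $\sco(Wb)$.

For the reverse inclusion in case (H), we have $\delta(UD(b)U^*)=Sb$ with $s_{ij}=|u_{ij}|^2$, and Lemma \ref{Birk} applies.

Next, consider case (G) with $m=n$, and let $B=UD(b)V^*$. Put $p^\pm_{ij}=|u_{ij}\pm v_{ij}|^2/4\in\Sq$. Then
$$\delta(B)_i=\sum_j(p^+_{ij}-p^-_{ij})b_j .$$
The matrix $S$ with entries $s_{ij}=p^+_{ij}+p^-_{ij}=(|u_{ij}|^2+|v_{ij}|^2)/2$ has a decomposition $\sum_\pi w_\pi P_\pi$ as in Lemma \ref{Birk}. There are $\theta^\pm_{ij}\in\Sq$ with $\theta^+_{ij}+\theta^-_{ij}=1$ and $p^\pm_{ij}=\theta^\pm_{ij}s_{ij}$. This is clear if $s_{ij}=0$. Otherwise, cancel from $p^+_{ij}$ and $p^-_{ij}$ their highest common power of $\epsilon$, which is even, and divide by the sum. For a permutation $\pi$ and signs $\kappa_1,\ldots,\kappa_m$, give the vector $(\kappa_ib_{\pi(i)})_{i=1}^m$ the weight $w_\pi\prod_i\theta^{\kappa_i}_{i\pi(i)}$. These weights are squares with sum $1$. The $i$th coordinate of the resulting combination is
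$$\sum_js_{ij}(\theta^+_{ij}-\theta^-_{ij})b_j=\delta(B)_i.$$

Finally, let $m<n$. Append $n-m$ zero rows to $B$ and $n-m$ zeros to $b$. By the square case, $\delta(B)$ is a square-convex combination of vectors, each formed by the first $m$ coordinates of a signed permutation of $(b,0)$. In such a vector, the number of appended zeros equals the number of missing entries of $b$. Fill those places with the missing entries, once with plus signs and once with minus signs. This shows that the vector is the midpoint of two points of $Wb$. Hence, $\delta(B)\in\sco(Wb)$.
\end{proof}

\begin{ReK}
For $N=1$, the theorem says that each weight must be zero or positive and appreciable. For $N=\infty$ in case (H), it is a Schur-Horn theorem for analytic families. By Lemma \ref{Birk}, an analytic curve $d(t)$ is, near $t=0$, the diagonal of an analytic quaternion Hermitian family with analytic eigenvalues $b(t)$ if and only if $d(t)=S(t)b(t)$, where $S(t)$ is analytic and is doubly stochastic for all small real $t$.
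\end{ReK}

\section{von Neumann type trace inequality}\label{SecVN}

To pass from diagonals to traces, we need the square-convex hull of a set of numbers. The following lemma is an elementary case of Springer's isotropy criterion for quadratic forms over a discretely valued field \cite{Sp55}, adapted to $\DR_N$.

\begin{Lem}\label{Scalar}
Let $F\subset\DR_N$ be finite and nonempty. Then $x\in\sco F$ if and only if
$$\min F\le x\le\max F\quad\text{and}\quad\min F^\flat\le x^\flat\le\max F^\flat .$$
\end{Lem}

\begin{proof}
Necessity follows from \eqref{Squares}. For sufficiency, we may assume that $x\notin F$. For $f\in F$, write $f-x=\epsilon^{k(f)}y_f$ with $y_f$ appreciable. By hypothesis, the signs of the $y_f$ are not all equal, and neither are the signs of the $(-1)^{k(f)}y_f$. If the sign of $y_f$ depended only on the parity of $k(f)$, one of these two families of signs would be constant. Hence, there are $f,g\in F$ such that $k(g)-k(f)$ is even and nonnegative, while $y_f$ and $y_g$ have opposite signs. The squares $w_f=\epsilon^{k(g)-k(f)}|y_g|$ and $w_g=|y_f|$ satisfy
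$$w_f(f-x)+w_g(g-x)=0.$$
Their sum has positive standard part, and dividing by it gives $x\in\sco\{f,g\}$.
\end{proof}

The next theorem is the exact form of \eqref{VN}. Recall that in case (G), the vector $a'$ lists the absolute values of the entries of $a^\flat$ in non-increasing order.

\begin{Thm}\label{Trace}
Let $A\in\DQ_N^{m\times n}$ and $a=\sigma(A)$. Let $b\in\DR_N^m$ satisfy $b_1\ge\cdots\ge b_m\ge0$, and let $x\in\DR_N$. There exists $B\in\DQ_N^{m\times n}$ with
$$\sigma(B)=b\quad\text{and}\quad\tr(A^*B+B^*A)=2x$$
if and only if
\begin{equation}\label{TraceIn}
|x|\le\sum_{i=1}^ma_ib_i\quad\text{and}\quad|x^\flat|\le\sum_{i=1}^ma'_ib'_i .
\end{equation}
\end{Thm}

\begin{proof}
Write $A=UD(a)V^*$. Then $\re\tr(A^*B)=\ip a{\delta(U^*BV)}$, and $U^*BV$ runs through $\OO(b)$ as $B$ does. By Theorem \ref{Diag}, the set of attainable values $x$ is $\sco F$, where
$$F=\{\ip a{gb}:g\in W\}.$$
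The exchange proof of the rearrangement inequality is valid in $\DR_N$, and gives $\max F=-\min F=\ip ab$. Since $F^\flat=\{\ip{a'}{gb'}:g\in W\}$, it also gives $\max F^\flat=-\min F^\flat=\ip{a'}{b'}$. The conclusion follows from Lemma \ref{Scalar}.
\end{proof}

For ordinary dual quaternion matrices, the range can be written out. Let $N=1$, and let $a=a_\st+a_\inn\epsilon$ be non-increasing and nonnegative. Divide the indices into maximal runs on which $a_\st$ is constant. Define $\check a\in\R^m$ by reversing $a_\inn$ on each run where $a_\st$ is positive, and by changing the sign of $a_\inn$ on the run where $a_\st$ is zero.

\begin{Cor}\label{First}
In Theorem \ref{Trace}, let $N=1$ and put
$$M=\ip{a_\st}{b_\st},\qquad y_+=\ip{a_\st}{b_\inn}+\ip{a_\inn}{b_\st},\qquad y_-=\ip{a_\st}{\check b}+\ip{\check a}{b_\st}.$$
The set of attainable values $x$ is
$$\{x\in\DR_1:|x_\st|<M\}\ \cup\ \{\pm(M+y\epsilon): y_-\le y\le y_+\}.$$
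\end{Cor}

\begin{proof}
We have $a'=a_\st-\check a\epsilon$ and $b'=b_\st-\check b\epsilon$. Hence, \eqref{TraceIn} reads $|x|\le M+y_+\epsilon$ and $|x^\flat|\le M-y_-\epsilon$. For $M>0$, this is the stated set. If $M=0$, then $a_\st=0$ or $b_\st=0$, so $y_-=-y_+$. Both descriptions then reduce to $|x|\le y_+\epsilon$.
\end{proof}

\begin{ReK}
For $a=(2,1)^\top$ and $b=(1+\epsilon,1)^\top$, we obtain $M=3$, $y_-=1$ and $y_+=2$. Thus $x=3$ is not attained, as claimed in Section \ref{Introd}. If each of $a_\st$ and $b_\st$ has distinct positive entries, then $y_-=y_+$. In that case, the difference of the two sides of \eqref{VN} is either zero or appreciable, so equality of the standard parts forces equality.
\end{ReK}

We turn to the Hermitian variant, which makes \cite[Theorem 4.6]{LHQF} exact. Here $a'$ is the non-increasing rearrangement of $a^\flat$, and $Rb=(b_m,\ldots,b_1)^\top$.

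\begin{Thm}\label{TraceH}
Let $A\in\DQ_N^{m\times m}$ be Hermitian, let $a=\lambda(A)$, let $b\in\DR_N^m$ be non-increasing, and let $x\in\DR_N$. There exists a Hermitian $B$ with $\lambda(B)=b$ and $\tr(AB+BA)=2x$ if and only if
$$\ip a{Rb}\le x\le\ip ab\quad\text{and}\quad\ip{a'}{Rb'}\le x^\flat\le\ip{a'}{b'} .$$
\end{Thm}

\begin{proof}
Follow the proof of Theorem \ref{Trace} in case (H), with $V=U$. The rearrangement inequality now gives $\min F=\ip a{Rb}$ and $\max F=\ip ab$, and likewise for $F^\flat$.
\end{proof}

For a single trace, it is thus enough to impose the classical inequalities for both signs of $\epsilon$. This is not enough for the whole diagonal.

\begin{example}\label{Ex}
In case {\rm(G)}, let $N=1$, $m=n=3$, and
$$b=(1,\epsilon,\epsilon)^\top,\qquad d=(\tfrac12,\tfrac12,2\epsilon)^\top .$$
Then $b'=b$ and $d'=d$, and each partial sum of $d$ is at most the corresponding partial sum of $b$. By rearrangement and summation by parts, for every $c\in\DR_1^3$, the number $x=\ip cd$ satisfies \eqref{TraceIn} with $A=D(c)$.

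Nevertheless, $d\notin\delta(\OO(b))$. Suppose that $d=\sum_gw_g\,gb$ with $w_g\in\Sq$ and $\sum_gw_g=1$. Every nonzero weight is appreciable. Since $(d_1+d_2)_\st=1$, each vector $gb$ with nonzero weight has the entry $1$ in its first or second position. Its third entry is then $\pm\epsilon$. Hence, $|d_3|\le\epsilon$, which is a contradiction.
\end{example}

\section{Hoffman-Wielandt type inequality}\label{SecHW}

For finite $N$, the number $\|A-B\|_F^2$ does not determine $\|A-B\|_F$ when $A-B$ is not appreciable. Thus the distance cannot be read off from the trace at the same order. We avoid this loss by working with lifts.

\begin{Thm}\label{Dist}
Let $A\in\DQ_N^{m\times n}$ and $a=\sigma(A)$. Let $b\in\DR_N^m$ satisfy $b_1\ge\cdots\ge b_m\ge0$, and let $\rho\in\DR_N$. There exists $B\in\DQ_N^{m\times n}$ with $\sigma(B)=b$ and $\|A-B\|_F=\rho$ if and only if
\begin{equation}\label{DistIn}
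\|a-b\|_2\le\rho\le\|a+b\|_2\quad\text{and}\quad\|a'-b'\|_2\le|\rho^\flat|\le\|a'+b'\|_2 .
\end{equation}
\end{Thm}

\begin{proof}
We first prove necessity. For $N=\infty$, the identity
\begin{equation}\label{Expand}
\|A-B\|_F^2=\|a\|_2^2+\|b\|_2^2-2\re\tr(A^*B)
\end{equation}
and Theorem \ref{Trace} give $\|a-b\|_2^2\le\rho^2\le\|a+b\|_2^2$. Since $\DR_\infty$ is an ordered integral domain, the first pair of inequalities in \eqref{DistIn} follows. For finite $N$, apply this to lifts of $A$ and $B$, and truncate. The second pair is the first pair for $A^\flat$ and $B^\flat$.

For sufficiency, we may assume that $A=D(a)$, by unitary invariance. For $g\in W$, the number $\rho_g=\|a-gb\|_2$ is attained by $B=D(gb)$. So assume that $\rho\ne\rho_g$ for all $g$. As these numbers are nonnegative, we also have $|\rho^\flat|\ne|\rho_g^\flat|$ for all $g$. The bounds in the first pair of \eqref{DistIn} are of the form $\rho_g$, and those in the second pair are of the form $\|a^\flat-gb^\flat\|_2=|\rho_g^\flat|$. Therefore, all four inequalities are strict.

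Let $\tilde a,\tilde b,\tilde\rho$ be the polynomial lifts of $a,b,\rho$. Then $\tilde\rho\geq0$, and $\tilde\rho_g=\|\tilde a-g\tilde b\|_2$ is a lift of $\rho_g$. Strict inequalities pass to lifts. Hence, $\tilde\rho^2$ lies between two of the numbers $\tilde\rho_g^2$, and $(\tilde\rho^2)^\flat$ lies between two of the numbers $(\tilde\rho_g^2)^\flat$. By Lemma \ref{Scalar}, there are squares $w_g\in\DR_\infty$ with sum $1$ such that
$$\tilde\rho^2=\sum_gw_g\tilde\rho_g^2=\|\tilde a\|_2^2+\|\tilde b\|_2^2-2\Big\langle\tilde a,\sum_gw_g\,g\tilde b\Big\rangle .$$
By Theorem \ref{Diag}, some $\tilde B\in\OO(\tilde b)$ has $\delta(\tilde B)=\sum_gw_g\,g\tilde b$. Then \eqref{Expand} gives $\|D(\tilde a)-\tilde B\|_F^2=\tilde\rho^2$, and so $\|D(\tilde a)-\tilde B\|_F=\tilde\rho$. The truncation of $\tilde B$ is the required matrix.
\end{proof}

The first inequality in \eqref{DistIn} removes the hypothesis of \cite[Theorem 5.1]{LHQF} and answers the question in \cite[Remark 5.3]{LHQF}.

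\begin{Cor}\label{Open}
For all $A,B\in\DQ_N^{m\times n}$, we have $\|\sigma(A)-\sigma(B)\|_2\le\|A-B\|_F$. In particular, if $N=1$ and $A_\st=B_\st$, then
$$\|(\sigma(A)-\sigma(B))_\inn\|_2\le\|A_\inn-B_\inn\|_F .$$
\end{Cor}

\begin{ReK}
Corollary \ref{Open} is the easy part of Theorem \ref{Dist}. It also follows by evaluating lifts of $A$ and $B$ at small $t>0$ and applying the classical inequality. In the same way, Mirsky's theorem \cite{Mi60}, applied to the complex adjoint matrices, shows that the sum of the $k$ largest numbers $|\sigma_i(A)-\sigma_i(B)|$ is at most $\sum_{i\le k}\sigma_i(A-B)$ for every $k\le m$. Such an evaluation gives necessary conditions only. The sufficiency in Theorem \ref{Dist} rests on Theorem \ref{Diag}.
\end{ReK}

Finally, we state the exact form of \cite[Theorem 5.5]{LHQF}, with $a'$, $b'$ and $R$ as in Theorem \ref{TraceH}.

\begin{Thm}\label{DistH}
Let $A\in\DQ_N^{m\times m}$ be Hermitian, let $a=\lambda(A)$, let $b\in\DR_N^m$ be non-increasing, and let $\rho\in\DR_N$. There exists a Hermitian $B$ with $\lambda(B)=b$ and $\|A-B\|_F=\rho$ if and only if
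$$\|a-b\|_2\le\rho\le\|a-Rb\|_2\quad\text{and}\quad\|a'-b'\|_2\le|\rho^\flat|\le\|a'-Rb'\|_2 .$$
\end{Thm}

\begin{proof}
For necessity, use \eqref{Expand} and Theorem \ref{TraceH}, with Hermitian lifts when $N$ is finite. For sufficiency, note that the four bounds are again of the form $\rho_g$ or $|\rho_g^\flat|$, now with $g$ a permutation. The rest of the proof of Theorem \ref{Dist} applies without change in case (H).
\end{proof}

\section{Conclusion}\label{Conclusion}

We showed that the real parts of the diagonals of dual quaternion matrices with given singular values, and the diagonals of Hermitian ones with given eigenvalues, form the square-convex hull of an orbit of signed or ordinary permutations. This turned the von Neumann and Hoffman-Wielandt type inequalities into necessary and sufficient conditions, at every order in the infinitesimal unit and for analytic families. Two problems are not treated here. One is to describe the full diagonals of non-Hermitian matrices, including their imaginary parts, in the spirit of \cite{Th77}. The other is to allow several independent infinitesimal units, where Rellich's theorem is no longer available.

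\end{document}
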